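# A Short Proof of the Large Scale Learning Tradeoffs

Claude

*Autonomous unpublished manuscript*

*Bottou and Bousquet bound the time that four gradient algorithms need to reach a given test error. This note derives all four bounds from one elementary potential function, with no empirical process theory and no asymptotic expansion of the stochastic iterates. The setting is a fixed bounded model with an interior optimum, a smooth convex loss, curvature assumed only at the optimum, and a target error that tends to zero. As in the classical results behind the original bounds, the batch algorithms need a nearby or damped start, and quadratic convergence needs a Lipschitz Hessian. The proof also sharpens the two batch bounds, which no longer depend on the statistical estimation exponent.*

## 1 Introduction

A fast optimizer is not always a fast learner. The main result of Bottou and Bousquet (2008, 2011) makes this precise. It is a table giving, for two batch and two stochastic gradient algorithms, the time needed to reach an optimization accuracy $\rho$ and the time needed to reach an excess test error $\varepsilon$. Their derivation is brief because it imports two substantial results:

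- The test error is related to $\rho$ by a fast rate bound, which rests on concentration inequalities for localized empirical processes (e.g., Massart, 2000).
- The stochastic algorithms are handled with asymptotic expansions of the mean and variance of their iterates (Murata, 1998). These expansions must hold uniformly over training sets, since the training set grows when $\varepsilon$ decreases.

Short arguments exist for globally strongly convex costs (e.g., Bottou et al., 2018, section 4; Weissmann, 2026, section 4.3.5). They do not yield the table, whose gains and constants involve only the curvature at the optimum. The curvature elsewhere can be much smaller, and the usual recursion on the squared distance then loses even the $1/t$ rate. Godichon-Baggioni (2016) handles local curvature by an induction on moments. Gadat and Panloup (2017), whose method is the closest to ours, use Lyapunov functions of the form $C^p e^{\phi(C)}$, where $C$ is the cost. Both works consider gains $t^{-\beta}$ with $\beta<1$.

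We run the usual recursion on the *hyperbolic cosine* of the distance to the optimum. Near the optimum, this potential behaves like the squared distance and gives the right constants. Far away, its growth makes up for the missing curvature. It also controls the test error, so that both imported results become unnecessary. Several ingredients are classical. The hyperbolic cosine of a norm is used in martingale inequalities (Pinelis, 1994), the localization of a minimizer by convexity follows Hjort and Pollard (1993), and the $1/n$ estimation error is well known for smooth problems (e.g., Frostig et al., 2015).

Section 2 states the assumptions. Section 3 contains the whole proof, which uses only calculus and Hoeffding's inequality. Section 4 shows that the two provisos on the batch algorithms cannot be dropped, and proves the fast rate bound for completeness.

## 2 Learning with Gradient Algorithms

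### 2.1 Setup

Examples $z=(x,y)$ belong to a compact set. The prediction functions $f_w$ are linearly parametrized by $w$ in a compact convex set $W\subset\mathbb R^d$, on which the losses $\ell_z(w)=\ell(f_w(x),y)$ take values in $[0,B]$. Given $n$ independent examples, the expected and empirical risks are

$$E(w)=\mathbb E[\ell_z(w)],\qquad C(w)=\mathbb E_n[\ell_z(w)].$$

Their minimizers on $W$, assumed unique, are $w_*$ and $w_n$. An algorithm that returns $\tilde w\in W$ has excess error

$$\mathcal E=\mathcal E_{\rm app}+\mathbb E\,[E(\tilde w)-E(w_*)],$$

where the approximation error $\mathcal E_{\rm app}$ is the gap between $E(w_*)$ and the risk of the best possible predictor. We write

$$H=\nabla^2C(w_n),\qquad G(w)=\mathbb E_n[\nabla\ell_z(w)\nabla\ell_z(w)'],\qquad G=G(w_n).$$

The following assumptions spell out those of Bottou and Bousquet.

- **Smoothness.** The functions $\ell_z$ are convex and twice differentiable, with first and second derivatives continuous in $(z,w)$.
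- **Boundedness.** The point $w_*$ is interior to $W$. Either the iterates remain in $W$, or the losses are uniformly Lipschitz on $\mathbb R^d$, as the logistic and smoothed hinge losses are. In both cases the gradients at the iterates are bounded.
- **Curvature.** There are constants $\nu>0$ and $\lambda_{\max}\ge\lambda_{\min}>0$ such that, with probability tending to one as $n$ grows,

$$\operatorname{tr}(GH^{-1})\le\nu,\qquad \lambda_{\min}I\preceq H\preceq\lambda_{\max}I. \tag{1}$$

Joint continuity and the interior optimum are our reading of two points that the original leaves implicit. The Lipschitz alternative is an extension. The condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$.

### 2.2 The Four Algorithms

Starting from any $w(1)\in W$, all four algorithms iterate

$$w(t+1)=w(t)-\eta_t A^{-1}g_t .$$

We set $(A,k)=(\lambda_{\min}I,\kappa)$ for the first order algorithms and $(A,k)=(H,1)$ for the second order algorithms. As in the original analysis, $H^{-1}$ is supplied by an oracle.

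- **Stochastic algorithms (SGD, 2SGD)** use $\eta_t=1/t$ and $g_t=\nabla\ell_{z_t}(w(t))$, where the $z_t$ are drawn independently and uniformly from the training set.
- **Batch algorithms (GD, 2GD)** use $\eta_t=1/k$ and $g_t=\nabla C(w(t))$.

The original batch rates come from local convergence theory (Dennis and Schnabel, 1983) and carry its two provisos. First, the batch algorithms must start near $w_n$. We arrange this with a *damped start*, that is, a fixed number of initial iterations with a small enough constant gain. Second, for 2GD only, we assume that $\nabla^2\ell_z$ is Lipschitz on $W$, uniformly in $z$.

The output $\tilde w$ is the last iterate. If that iterate is undefined or lies outside $W$, the output is $w(1)$.

## 3 Asymptotic Analysis

The letter $c$ denotes positive constants that may change from line to line. They depend on the problem, but never on $n$, $t$, $\rho$, $\varepsilon$ or the training set. We write $|\cdot|$ for the Euclidean and operator norms, and $\|v\|_A^2=v'Av$. The symbol $\mathbb E_{\mathcal S}$ averages over the draws $z_t$ for a fixed training set $\mathcal S$.

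### 3.1 Regular Training Sets

Let $H_*=\nabla^2E(w_*)$ and $G_*=\mathbb E[\nabla\ell_z(w_*)\nabla\ell_z(w_*)']$. We only need to control three averages at the single point $w_*$:

$$\xi=|\nabla C(w_*)|+|\nabla^2C(w_*)-H_*|+|G(w_*)-G_*|.$$

An average of $n$ independent variables in $[-b,b]$ deviates from its mean by more than $a$ with probability at most $2e^{-na^2/(2b^2)}$ (Hoeffding, 1963). Since $\nabla E(w_*)=0$, applying this to each coordinate gives $\mathbb P(\xi>\xi_0)\le ce^{-n/c}$ for every fixed $\xi_0>0$. We call a training set *regular* when $\xi\le\xi_0$.

*We claim that $(G_*,H_*)$ satisfies (1), and that one can choose $\xi_0>0$, $r>0$ and a ball $U\subset W$ centered on $w_*$ with the following properties. For every regular training set, $U$ contains the ellipsoid $\|w-w_n\|_A\le r$, so that $\nabla C(w_n)=0$. Moreover, for all $w\in U$ and $M\in\{\nabla^2C(w),\nabla^2E(w)\}$,*

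$$0.9H_*\preceq M\preceq1.1H_*,\qquad 0.9A\preceq M\preceq1.1kA,\qquad \operatorname{tr}(G(w)A^{-1})\le1.1k\nu. \tag{2}$$

By compactness, $\nabla^2C(\cdot)$ and $G(\cdot)$ have a modulus of continuity on $W$ that does not depend on the training set. Suppose that $\nabla^2C\succeq\frac12\lambda_{\min}I$ at *either* end of the segment $[w_n,w_*]$. Then $\nabla^2C\succeq\frac14\lambda_{\min}I$ on a fixed fraction of the segment, and $\nabla^2C\succeq0$ on the rest. Since $w_n$ minimizes $C$ on $W$,

$$|w_*-w_n|^2/c\;\le\;(w_*-w_n)'\big(\nabla C(w_*)-\nabla C(w_n)\big)\;\le\;(w_*-w_n)'\nabla C(w_*),$$

and therefore $|w_n-w_*|\le c\,\xi$.

We use this fact once at each end. The curvature assumption and Hoeffding's inequality provide a sequence of training sets that satisfy (1) with $\xi\to0$. Along this sequence $w_n\to w_*$, hence $(G,H)\to(G_*,H_*)$. Thus $(G_*,H_*)$ satisfies (1).

It follows that *every* training set with small $\xi$ has $\nabla^2C(w_*)\succeq\frac12\lambda_{\min}I$, and so $|w_n-w_*|\le c\,\xi$. When $\xi\to0$ and $w\to w_*$, the matrices $M$ and $H$ therefore tend to $H_*$, and $G(w)$ tends to $G_*$. In the limit, (2) holds with $1$ in place of $0.9$ and $1.1$, because $\operatorname{tr}G_*\le\lambda_{\max}\nu$. Hence (2) holds when $U$ and $\xi_0$ are small enough. Reducing $\xi_0$ further and taking $r$ small puts the ellipsoid inside $U$. This proves the claim.

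### 3.2 A Hyperbolic Potential

Fix a regular training set. For $w\in\mathbb R^d$, let $\delta=w-w_n$, $s=\|\delta\|_A$, and

$$V(w)=\frac{2}{K^2}\,(\cosh Ks-1)\;\ge\;s^2 .$$

We choose the constant $K\ge2/r$ so large that $V\ge2B$ whenever $s\ge r$.

#### 3.2.1 *Effect of One Step*

Integrate $\nabla^2C$ from $w_n$ to $w$, using (2) inside the ellipsoid and convexity outside. This gives

$$\delta'\nabla C(w)\ge0.9\,s\min(s,r). \tag{3}$$

The potential is designed to match this inequality. Since $\tanh u\le\min(u,1)$ for $u\ge0$,

$$V=\frac{2}{K^2}\sinh(Ks)\tanh\frac{Ks}{2}\le\frac{\sinh Ks}{K}\min(s,r),\qquad\text{while}\qquad \nabla V=\frac{2\sinh Ks}{Ks}\,A\delta .$$

The local curvature therefore yields an inequality that holds *everywhere*:

$$\nabla V(w)'A^{-1}\nabla C(w)\ge1.8\,V(w). \tag{4}$$

In coordinates where $A=I$, the Hessian of $V$ has radial eigenvalue $2\cosh Ks$ and tangential eigenvalues $2\sinh(Ks)/(Ks)\le2\cosh Ks$. Taylor's formula and the inequality $\cosh(a+b)\le e^{|b|}\cosh a$ then give

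$$V(w-h)\le V(w)-h'\nabla V(w)+e^{K\|h\|_A}\Big(1+\tfrac12K^2V(w)\Big)\|h\|_A^2 . \tag{5}$$

#### 3.2.2 *Training and Test Errors*

Let $Q=\nabla C(w_*)'H_*^{-1}\nabla C(w_*)$. When the last iterate is $w$, the output satisfies

$$C(\tilde w)-C(w_n)\le0.55\,kV(w),\qquad E(\tilde w)-E(w_*)\le2kV(w)+2Q. \tag{6}$$

If $s>r$, both right-hand sides exceed $B$ and there is nothing to prove. Otherwise $\tilde w=w\in U$, and the first inequality follows from (2) and Taylor's formula at $w_n$. For the second, (2) and the Cauchy–Schwarz inequality give

$$0.9\,\|w_*-w_n\|_{H_*}^2\le(w_*-w_n)'\nabla C(w_*)\le\|w_*-w_n\|_{H_*}\sqrt Q .$$

Taylor's formula at $w_*$ then yields

$$E(w)-E(w_*)\le0.55\,\|w-w_*\|_{H_*}^2\le1.1\big(\|\delta\|_{H_*}^2+\|w_n-w_*\|_{H_*}^2\big)\le2ks^2+2Q .$$

### 3.3 Convergence of the Gradient Algorithms

We now count the iterations needed, on a regular training set and for small $\rho$, to ensure that

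$$k\,\mathbb E_{\mathcal S}[V(w(t))]\le1.8\,\rho. \tag{7}$$

**Stochastic algorithms.** Apply (5) with $w=w(t)$ and $h=A^{-1}g_t/t$, so that $\|h\|_A\le c/t$. Given $w$, the mean of $h$ is $A^{-1}\nabla C(w)/t$ and the mean of $t^2\|h\|_A^2$ is $\operatorname{tr}(G(w)A^{-1})$. This trace is at most $1.1k\nu$ when $s\le r$. Otherwise it is at most $cV$, because $V\ge2B$. By (4), the quantity $v_t=\mathbb E_{\mathcal S}[V(w(t))]$ satisfies

$$v_{t+1}\le\Big(1-\frac{1.8}{t}+\frac c{t^2}\Big)v_t+\frac{1.1k\nu}{t^2}+\frac c{t^3}.$$

Such recursions go back to Chung (1954), and this one is solved directly. Multiply by $t+1$ and set $a_t=tv_t$. From some constant time $t_1$ on, we have $a_{t+1}\le(1-0.75/t)\,a_t+1.2k\nu/t$, that is,

$$a_{t+1}-1.6k\nu\le\Big(1-\frac{0.75}{t}\Big)(a_t-1.6k\nu).$$

The product of these factors tends to zero, and $a_{t_1}\le c$ because the steps are bounded. Hence $v_t\le1.8k\nu/t$ for all $t\ge c$, and $\lceil\nu k^2/\rho\rceil$ iterations ensure (7).

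**Batch algorithms.** Let $s_+$ be the value of $s$ after one step with gain $\eta\le1/k$. When $s>r$ and $\eta$ is a small enough constant, (3) gives

$$s_+^2\le s^2-1.8\,\eta r^2+c\,\eta^2\le s^2-\eta r^2 .$$

The damped start therefore reaches $s\le r$ within a constant number of iterations.

When $s\le r$, a step multiplies $\delta$ by $I-\eta A^{-1}\bar H$, where $\bar H$ is the average of $\nabla^2C$ on $[w_n,w]$. This operator is self-adjoint for the inner product defined by $A$. By (2), its spectrum lies in $[-0.1,\,1-0.9\eta]$, so that $s_+\le(1-0.9\eta)\,s$. The iterates thus stay in the ellipsoid, where $V\le cs^2$. For GD, where $\eta=1/\kappa$, we obtain (7) after $\mathcal O(\kappa\log(1/\rho))$ iterations.

For 2GD, the operator is $H^{-1}(H-\bar H)$, and the Lipschitz condition gives $s_+\le c_0s^2$ for some constant $c_0$. The linear contraction brings $c_0s$ below $1/2$ in a constant number of iterations. Each further iteration at least squares this quantity, so $\mathcal O(\log\log(1/\rho))$ iterations ensure (7).

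### 3.4 The Resulting Tradeoffs

**Table 1**: Bounds for small $\rho$ and $\varepsilon$. The constants in $\mathcal O(\cdot)$ are absolute.

| Algorithm | Cost per iteration | Iterations for accuracy $\rho$ | Time for accuracy $\rho$ | Time for $\mathcal E\le\mathcal E_{\rm app}+\varepsilon$ |
|---|---|---|---|---|
| GD | $\mathcal O(nd)$ | $\mathcal O\big(\kappa\log\frac1\rho\big)$ | $\mathcal O\big(nd\kappa\log\frac1\rho\big)$ | $\mathcal O\big(\frac{d\nu\kappa}{\varepsilon}\log\frac1\varepsilon\big)$ |
| 2GD | $\mathcal O(d^2+nd)$ | $\mathcal O\big(\log\log\frac1\rho\big)$ | $\mathcal O\big((d^2+nd)\log\log\frac1\rho\big)$ | $\mathcal O\big(\frac{d\nu}{\varepsilon}\log\log\frac1\varepsilon\big)$ |
| SGD | $\mathcal O(d)$ | $\lceil\nu\kappa^2/\rho\rceil$ | $\mathcal O(d\nu\kappa^2/\rho)$ | $\mathcal O(d\nu\kappa^2/\varepsilon)$ |
| 2SGD | $\mathcal O(d^2)$ | $\lceil\nu/\rho\rceil$ | $\mathcal O(d^2\nu/\rho)$ | $\mathcal O(d^2\nu/\varepsilon)$ |

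**Theorem.** *Under the assumptions of section 2, the following statements hold for all $\rho$ and $\varepsilon$ below a threshold that depends on the problem, but not on $n$ or on the training set.*

*(a) With probability at least $1-ce^{-n/c}$ over the training set, the iteration counts and times of table 1 ensure $\mathbb E_{\mathcal S}[C(\tilde w)-C(w_n)]\le\rho$.*

*(b) With $\rho=\varepsilon/8$ and any $n\ge6\nu/\varepsilon$, they ensure $\mathcal E\le\mathcal E_{\rm app}+\varepsilon$. Taking $n=\lceil6\nu/\varepsilon\rceil$ gives the last column.*

*Proof.* The gradient of one loss costs $\mathcal O(d)$ operations, and a product with $H^{-1}$ costs $\mathcal O(d^2)$. Part (a) then follows from (6) and (7).

The vector $\nabla C(w_*)$ is an average of $n$ independent centered vectors with covariance $G_*$. Therefore $\mathbb E[Q]=\operatorname{tr}(G_*H_*^{-1})/n\le\nu/n$. Use (6) and (7) on the regular training sets, and the bound $B$ on the others. For small $\varepsilon$,

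$$\mathcal E-\mathcal E_{\rm app}\le3.6\,\rho+\frac{2\nu}n+Bce^{-n/c}\le4\rho+\frac{3\nu}{n}\le\varepsilon.\qquad\blacksquare$$

Comparing table 1 with the original table leads to two observations:

- *Every original entry is recovered.* The first three columns and the stochastic rows agree, and no $\mathrm o(1/\rho)$ remainder is needed. The two remaining entries were $\mathcal O\big(d^2\kappa\,\varepsilon^{-1/\alpha}\log^2\frac1\varepsilon\big)$ and $\mathcal O\big(d^2\varepsilon^{-1/\alpha}\log\frac1\varepsilon\log\log\frac1\varepsilon\big)$, where $\alpha\in[\frac12,1]$ is the estimation exponent. Ours imply them as soon as $d\log\frac1\varepsilon\ge\nu$.
- *The exponent $\alpha$ plays no asymptotic role for any of the four algorithms.* The assumptions made to analyze the optimizers already force an estimation error $\mathcal O(\nu/n)$. As functions of $\varepsilon$, the batch and stochastic bounds differ only by logarithmic factors.

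## 4 Complements

### 4.1 The Provisos on Batch Algorithms

Take $d=1$ and a distribution concentrated on one example. In both cases below, $w_n=0$ and $H=\lambda_{\min}=\lambda_{\max}=1$, so GD and 2GD coincide.

For the loss $w^2/2+w^4/4$ on $[-1,1]$, the undamped iteration is $w\mapsto-w^3$. Started at $1$, it cycles forever. Some condition on the start is therefore necessary.

Now take the loss with derivative $w+w/\log(1/|w|)$ on $[-e^{-2},e^{-2}]$. It is convex and twice continuously differentiable. The iteration maps $u=\log(1/|w|)$ to $u+\log u\le u+\sqrt u$, so $\sqrt u$ grows by at most $1/2$ per step. From any nonzero point, accuracy $\rho$ requires at least of order $\sqrt{\log(1/\rho)}$ iterations. Continuity of the Hessian alone therefore does not give the 2GD rate.

### 4.2 The Fast Rate Bound

The fast rate bound quoted by Bottou and Bousquet was not used above. It remains of interest because it is nonasymptotic and needs neither convex losses nor curvature. We prove it with the known exponential moment argument (e.g., van Erven et al., 2015; Mehta, 2017), replacing the usual covering by the shrinking device of Blum and Kalai (1999).

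Let $W$ be a convex body of diameter $D$, on which the losses are $L$-Lipschitz with values in $[0,B]$. Write $m_w=\ell_z(w)-\ell_z(w_*)$ and $R(w)=\mathbb E[m_w]$. Assume the variance condition $\mathbb E[m_w^2]\le bR(w)^{2-1/\alpha}$ on $W$, with $\frac12\le\alpha\le1$.

*For $n\ge3d$, every estimator $\tilde w\in W$ with $\mathbb E[C(\tilde w)-C(w_n)]\le\rho$ satisfies*

$$\mathcal E\le\mathcal E_{\rm app}+2\rho+(1+3LD+2B+4b)\,\gamma,\qquad \gamma=\Big(\frac dn\log\frac nd\Big)^{\alpha}. \tag{8}$$

Note that $d/n\le\gamma\le1$, and set $\theta=\gamma^{1/\alpha-1}/(B+2b)$. We have $|\theta m_w|\le1$ and $R^{2-1/\alpha}\le(R+\gamma)\gamma^{1-1/\alpha}$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$\mathbb E[e^{-\theta m_w}]\le1-\theta R+\tfrac12\theta(R+\gamma)\le e^{\theta(\gamma-R)/2}.$$

By independence, the $3L$-Lipschitz function $\Delta(w)=R(w)-2\,\mathbb E_n[m_w]-\gamma$ satisfies $\mathbb E[e^{n\theta\Delta(w)/2}]\le1$ for each $w$.

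Shrink $W$ towards $\tilde w$ by the factor $d/n$. The image occupies a fraction $(d/n)^d$ of the volume of $W$, and on it $\Delta\ge\Delta(\tilde w)-3LD\gamma$. Averaging the last expectation uniformly over $w\in W$ gives

$$(d/n)^d\;\mathbb E\big[e^{n\theta(\Delta(\tilde w)-3LD\gamma)/2}\big]\le1 .$$

Jensen's inequality then yields

$$\mathbb E[\Delta(\tilde w)]\le3LD\gamma+\frac{2d}{n\theta}\log\frac nd=(3LD+2B+4b)\,\gamma .$$

This proves (8), because $\mathbb E_n[m_{\tilde w}]\le C(\tilde w)-C(w_n)$.

## 5 Conclusion

For a fixed smooth convex problem with curvature at the optimum, the large scale tradeoffs follow from three sample averages and one potential function. Inequality (4) lets the textbook recursion run with the local constants, and inequality (6) turns its outcome into a test error.

Like the original table, the theorem is asymptotic. Its threshold depends on the dimension and on the size of the region where the Hessian is nearly constant. That region can be very small, for instance with a barely smoothed hinge loss, and bound (8) may then be more informative at realistic sample sizes.
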